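\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\id}{\mathbf{1}}
\numberwithin{equation}{section}

\title{FROM WELL-POSEDNESS TO ATTAINABILITY IN INCOMPLETE MARKETS WITH A BROWNIAN RISK PREMIUM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio selection problem with a finite supremum need not have an optimal solution. This paper determines how often that can happen as the investment horizon varies. The market is an arbitrage-free, possibly incomplete semimartingale model in which some portfolio earns a Brownian return with a positive drift. Wealth must stay nonnegative. The utility is continuous and strictly increasing, with no concavity or growth condition. Probabilities may be smoothly distorted, as in prospect theory with a fixed reference point. Suppose either that small probabilities of gains are asymptotically overweighted, or that they are not underweighted and the drift is bounded away from zero. We prove that there is a critical horizon above which the problem is ill-posed. Below it the problem is well-posed and, for each initial wealth, has an optimal portfolio at almost every horizon. When the drift is bounded away from zero, the exceptional horizons have zero $1/2$-dimensional Hausdorff measure, and an example shows that their dimension can equal $1/2$. Under the same bound, a well-posed concave expected utility problem can lack a solution only at the critical horizon, whatever the asymptotic elasticity of the utility.
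\end{abstract}

\section{Introduction}

Let $S$ be an $\R^d$-valued semimartingale of discounted prices on a space $(\Omega,\F,(\F_t)_{t\ge0},P)$ that satisfies the usual conditions, with $\F_0$ trivial. A \emph{wealth process} with initial wealth $a$ is a nonnegative process $W=a+\int H\,dS$. Write $\C_T(a)$ for the set of $\F_T$-measurable $X$ such that $0\le X\le W_T$ for some such $W$. For $T>0$ and $a>0$ we study the problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{Maximize}&\displaystyle J(X)=\int_0^b\tilde w\big(P(X>x)\big)\,du(x)+\int_b^\infty w\big(P(X>x)\big)\,du(x)\\[3mm]
\mbox{subject to}& X\in\C_T(a).
\end{array}
\end{equation}
Here $b\ge0$ is a constant, and $u:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $u(0)=0$. The weighting functions $\tilde w$ and $w$ are increasing bijections of $[0,1]$ with continuous, strictly positive derivatives on $(0,1)$. The supremum in \eqref{P} is denoted by $V(T,a)$. It is non-decreasing in both arguments.

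If $\tilde w(p)=w(p)=p$, which we call the \emph{undistorted case}, then $J(X)=Eu(X)$. If $b=0$, then $J$ is a rank-dependent utility. If $\tilde w(p)=1-w_-(1-p)$, then $J-u(b)$ is the criterion of Tversky and Kahneman (1992), with reference point $b$ and with weighting functions $w$ for gains and $w_-$ for losses.

Two assumptions on the market are in force throughout.
\begin{itemize}
\item[(A1)] For every $T$ there is a probability equivalent to $P$ under which all wealth processes are local martingales on $[0,T]$.
\item[(A2)] Some stochastic integral $R$ with respect to $S$ has the form $R_t=B_t+\int_0^t\theta_s\,ds$. Here $B$ is an $(\F_t)$-Brownian motion and $\theta\ge0$ is predictable, with $\int_0^t\theta_s^2\,ds<\infty$ for all $t$.
\end{itemize}
Under (A1), $\C_T(a)$ is convex, and it is closed and bounded in probability (Kramkov and Schachermayer (1999), Proposition 3.1). Assumption (A2) holds in any It\^o market whose minimal market price of risk is nonzero $dt\otimes dP$-a.e., and $\theta$ is then the length of that vector. The filtration is otherwise unrestricted, and further assets may have jumps.

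Following Jin, Xu and Zhou (2008), call \eqref{P} \emph{well-posed} if $V(T,a)<\infty$, and \emph{attainable} if in addition it has an optimal solution. Those authors studied concave expected utility in a complete market, as a step towards the behavioral model. They showed that the first property does not imply the second, even with a lognormal pricing kernel. In general there are two obstacles.

\begin{itemize}
\item \emph{Concentration}: a maximizing sequence may draw part of its value from ever larger payoffs on ever rarer events. The usual remedy is a condition on $u$, such as asymptotic elasticity below one (Kramkov and Schachermayer (1999)) or relative risk aversion bounded away from zero at infinity (Jin, Xu and Zhou (2008)). Kreps and Schachermayer (2020) describe what can happen in the Black--Scholes model without such a condition.

\item \emph{Oscillation}: a maximizing sequence may converge in law but not in probability, and convex combinations do not help when $J$ is not concave. In complete markets one orders the payoffs against the pricing kernel; see Jin and Zhou (2008), Reichlin (2013), and R\'asonyi and Rodrigues (2013). The same device covers incomplete markets with deterministic coefficients (He and Zhou (2011)). For other incomplete continuous-time markets much less is available. Bichuch and Sturm (2014) solve an undistorted problem when the dual optimizer has no atoms. R\'asonyi and Rodr\'iguez-Villarreal (2016) allow distortions in a weak formulation, without borrowing or short sales, when the factors are independent of the stock noise or coupled to it in a special way. Chau and R\'asonyi (2017) obtain randomized optimizers under frictions, and remark that their method does not reach frictionless markets.\footnote{Some of these papers allow random reference points or unbounded losses. Problem \eqref{P} does not.}
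\end{itemize}

For concave expected utility the standard criterion is Theorem 2, with Note 1, of Kramkov and Schachermayer (2003). We use it in the following form.

\begin{theo}\label{KS}
Consider the undistorted case with $u$ strictly concave and continuously differentiable on $(0,\infty)$, $u'(0+)=\infty$ and $u'(\infty)=0$. If $V(T,a)/a\to0$ as $a\to\infty$, then for every $a>0$ Problem \eqref{P} has a unique optimal solution. It has the form $X^*=(u')^{-1}(\lambda\xi)$, where $\lambda=\partial_aV(T,a)>0$ and the random variable $\xi>0$ satisfies $E[X\xi]\le E[X^*\xi]=a$ for all $X\in\C_T(a)$.
\end{theo}

The hypothesis of this theorem is stronger than well-posedness, and the theorem says nothing about non-concave criteria. How large, then, is the gap between well-posedness and attainability? We answer this by letting the horizon vary. Suppose that $\theta>0$ a.e., and that one of the following holds in the sense made precise in Section 3: $w$ overweights small probabilities; or $w$ does not underweight them and $\theta$ is bounded away from zero. Theorem \ref{grand} then gives a critical horizon $T^*\in[0,\infty]$ with these properties.
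\begin{itemize}
\item The problem is ill-posed for $T>T^*$ and well-posed for $T<T^*$.
\item For each $a$ it is attainable at almost every $T<T^*$, by an ordinary strategy on the given probability space.
\item If $\theta$ is bounded away from zero, the exceptional horizons are null for the Hausdorff measure $\mathcal H^{1/2}$. The exponent $1/2$ cannot be lowered.
\item In the undistorted case with $u$ concave, there is no exceptional horizon below $T^*$.
\end{itemize}

The reason is that an investor with a little more time can turn either obstacle into a profit. Concentration at $T$ makes the value infinite at every later horizon. Oscillation at $T$ makes it grow by at least a multiple of $\sqrt h$ over $[T,T+h]$. A monotone function can explode only once, and it can grow that fast only on a small set.

Several ingredients are borrowed. Obtaining compactness from the monotonicity of a value in a parameter is an idea of Struwe (1988). The gambles of Lemma \ref{gamble} are the martingales of Bass (1983). Adding up payoffs with separated tails is a device of Kramkov and Schachermayer (2003). Lemma \ref{mono} adapts the covering argument used for the singular times of the Navier--Stokes equations (Scheffer (1976)). For concave utility, explosion at a finite horizon was observed by Kim and Omberg (1996), and continuity in the horizon was studied by Larsen and Yu (2012).

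Section 2 gives the counter-examples that delimit the result. Sections 3 and 4 derive the implications of concentration and of oscillation. Section 5 establishes the existence of optimal solutions, and Section 6 concludes.

\section{Non-Existence of Optimal Solutions}

We begin with the trading strategy on which most of the paper rests. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{gamble}
Fix $T\ge0$, $h>0$ and a constant $\theta_0\ge0$ such that $\theta\ge\theta_0$ on $[T,T+h]$. Put $\beta_s=(B_{T+hs}-B_T)/\sqrt h$ for $0\le s\le1$. Let $g:\Omega\times\R\to[0,\infty)$ be $\F_T\otimes\mathcal B(\R)$-measurable and non-decreasing in its second argument, and put
\[
G(s,x)=\int g\big(x-\theta_0\sqrt h\,(1-s)+y\sqrt{1-s}\,\big)\,d\Phi(y).
\]
If $G(0,0)\in\C_T(a)$, then $g(\beta_1)+D\in\C_{T+h}(a)$, where
\[
D=\sqrt h\int_0^1G_x(s,\beta_s)(\theta_{T+hs}-\theta_0)\,ds\ge0 .
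\]
Moreover, $G_x$ is continuous on $(0,1)\times\R$, and it is strictly positive there whenever $g(\omega,\cdot)$ is not constant.
\end{lemma}

\begin{proof}
First take $g$ deterministic with $G(0,0)<\infty$. For $0<s<1$, $G(s,\cdot)$ is the convolution of $g$ with a Gaussian density of variance less than one. Hence $G$ is finite and smooth on $(0,1)\times\R$, and $G_s+\frac12G_{xx}=\theta_0\sqrt h\,G_x$. The derivative $G_x$ is the convolution of the same density with the measure $dg$, which gives the assertions on its sign.

Under an equivalent probability that makes $\beta_s+\theta_0\sqrt h\,s$ a Brownian motion, $G(s,\beta_s)$ is the Brownian martingale closed by $g(\beta_1)$. It is therefore continuous on $[0,1]$ and has finite quadratic variation. By It\^o's formula,
\[
G(s,\beta_s)=G(0,0)+\int_0^sG_x(r,\beta_r)\,(d\beta_r+\theta_0\sqrt h\,dr),\qquad \int_0^1G_x(r,\beta_r)^2\,dr<\infty .
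\]
Since $\beta$ is independent of $\F_T$, the same is true for random $g$.

Now take a wealth process with $W_0=a$ and $W_T\ge G(0,0)$. Continue it by holding $G_x(s,\beta_s)/\sqrt h$ units of $R$ at time $T+hs$. Then
\[
W_{T+hs}=W_T-G(0,0)+G(s,\beta_s)+\sqrt h\int_0^sG_x(r,\beta_r)(\theta_{T+hr}-\theta_0)\,dr .
\]
This is nonnegative, and at $s=1$ it is at least $g(\beta_1)+D$.
\end{proof}

A step function $g$ gives a lottery ticket. For $0<\delta<1$, the event $L_\delta=\{\Phi(\beta_1)>1-\delta\}$ has probability $\delta$ and is independent of $\F_T$. With $q(\delta)=\Phi(\Phi^{-1}(\delta)-\theta_0\sqrt h)$, all $\F_T$-measurable $X,X'\ge0$ satisfy
\begin{equation}\label{lottery}
X'+q(\delta)X\in\C_T(a)\quad\Longrightarrow\quad X'+X\id_{L_\delta}\in\C_{T+h}(a).
\end{equation}
One may always take $\theta_0=0$, in which case $q(\delta)=\delta$.

All examples in this section are undistorted. The first shows that $\theta>0$ alone does not make non-attainability exceptional.

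\begin{ex}\label{ex1}
Let the filtration be generated by $B$, and let $S=R$. Put $\xi_1=e^{-B_1-1/2}$. Take the strictly concave utility of Example 2.3 in Jin, Xu and Zhou (2008), which is determined by
\[
I(y):=(u')^{-1}(y)=\sum_{n\ge2}\frac{y^{-n}}{n^2E[\xi_1^{1-n}]} .
\]
Termwise integration of $du(I(y))=y\,dI(y)$ gives $u(I(y))\le2yI(y)$. Let $\theta=1$ on $[0,1]$, and for $t>1$ let
\[
\eta_t=\tfrac12+\tfrac12e^{-(B_t-B_1)-(t-1)/2},\qquad \theta_t=1-\frac1{2\eta_t}\in(0,1).
\]
The market is complete, and for $T>1$ its pricing kernel is $\xi_T=\xi_1\eta_T$. By independence,
\[
f(\lambda):=E[I(\lambda\xi_T)\xi_T]=\sum_{n\ge2}n^{-2}\lambda^{-n}E[\eta_T^{1-n}] .
\]
The essential infimum of $\eta_T$ is $1/2$. Thus $f(\lambda)=\infty$ for $\lambda<2$, and $f(\lambda)<1$ for $\lambda\ge2$. The inequality $u(X)\le u(I(2\xi_T))+2\xi_TX$ gives $V(T,a)\le4f(2)+2a<\infty$. By Theorem 1.1 of Jin, Xu and Zhou (2008), an optimal solution would equal $I(\lambda\xi_T)$ for some $\lambda>0$ with $f(\lambda)=a$. So for $a\ge1$ the problem is well-posed and non-attainable at every $T>1$.
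\end{ex}

The other examples concern oscillation, and they share the following market. Let $\theta\ge0$ be constant. Let $\sigma>0$ be a random time with an atomless law $\Lambda$, and let $\chi=\pm1$ with $P(\chi=1)=3/4$. Take $B$, $\sigma$ and $\chi$ independent, and put
\begin{equation}\label{jump}
S_t=\big(B_t+\theta t,\ \chi\id_{t\ge\sigma}\big),\qquad
u(x)=\begin{cases}x^2,&0\le x\le1,\\[1mm] \frac54-\frac1{4x},&x>1.\end{cases}
\end{equation}
The filtration is the augmented one generated by $S$. Removing the drift and making $\chi$ symmetric verifies (A1), and (A2) is evident. The problem is always well-posed because $u\le5/4$.

In this market the investor would like to gamble any wealth in $(0,1)$ to $0$ or $1$. She also has a reason to put off the gamble, since intermediate wealth lets her profit from the favorable jump. If that reason persists up to $T$, there is no best moment to gamble.

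\begin{lemma}\label{wait}
In the model \eqref{jump}, suppose that $\Lambda(T,\infty)>0$. Suppose also that there are times $0=t_0\le t_1\le\cdots$ tending to $T$, with $\Lambda(t_k,T]>0$ for all $k$, such that
\begin{equation}\label{sum}
\sum_{k\ge0}\frac{\theta\sqrt{T-t_k}}{\Lambda(t_{k+1},T]}<\frac1{12}.
\end{equation}
Then \eqref{P} with $a=1/2$ has no optimal solution.
\end{lemma}

\begin{proof}
Let $\hat u$ be the concave envelope of $u$, so that $\hat u(x)=x$ on $[0,1]$ and $\hat u=u$ elsewhere. Put
\[
\psi(x)=\max_{|z|\le x}\big[\tfrac34\hat u(x+z)+\tfrac14\hat u(x-z)\big].
\]
This function is continuous, concave and non-decreasing, with $\psi(0)=0$, $\psi(1/2)\ge3/4$ and $\psi\le5/4$.

Let $W$ be any wealth process with $W_0=1/2$. On $[0,\sigma]$ its strategy coincides with one that is predictable for the filtration of $B$, because the two filtrations have the same trace on $\{t<\sigma\}$. Recall that $\{\sigma>T\}$ has positive probability and is independent of $B$. It follows that on $[0,T]$ there is a nonnegative process $Y=1/2+\int H\,dR$, adapted to $B$, with $W=Y$ before $\sigma$. On $\{\sigma\le T\}$ we have $W_\sigma=Y_\sigma+\chi z$, where $z$ depends only on $(B,\sigma)$. Hence $|z|\le Y_\sigma$. Put $\gamma(t)=E\psi(Y_t)$.

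For $t<T$, consider the strategy that follows $W$ until $t$ and then stops trading $R$. If $\sigma>t$, it holds from then on the number of units of the second asset that attains $\psi(Y_t)$. Its expected $\hat u$-utility at $T$ is
\[
v(t)=E[\hat u(W_t)\id_{\sigma\le t}]+\Lambda(t,T]\,\gamma(t)+\Lambda(T,\infty)\,E\hat u(Y_t).
\]

To compare this with $W$, let $E^t$ be the expectation under the probability with density $e^{-\theta(B_T-B_t)-\theta^2(T-t)/2}$. Its total variation distance from $P$ is $2\Phi(\theta\sqrt{T-t}/2)-1\le\theta\sqrt{(T-t)/(2\pi)}$. Therefore
\begin{equation}\label{tv}
|EZ-E^tZ|\le\tfrac12\theta\sqrt{T-t}\qquad\mbox{whenever }0\le Z\le5/4 .
\end{equation}
Under the new probability, $\hat u(Y)$ and $\psi(Y)$ are supermartingales on $[t,T]$, and so is $\hat u(W)$ after $t\vee\sigma$. Splitting according to the value of $\sigma$ gives
\[
E^t\hat u(W_T)\le E[\hat u(W_t)\id_{\sigma\le t}]+\int_{(t,T]}E^t\psi(Y_s)\,\Lambda(ds)+\Lambda(T,\infty)\,E\hat u(Y_t).
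\]
Let $t\le t'<T$. The integrand is at most $\gamma(t)$ for $s\le t'$, and at most $E^t\psi(Y_{t'})$ for $s>t'$. Two applications of \eqref{tv} now yield
\begin{equation}\label{compare}
E\hat u(W_T)\le v(t)-\Lambda(t',T]\,\big(\gamma(t)-\gamma(t')\big)+\theta\sqrt{T-t}.
\end{equation}

Taking $t'=t$ we find $E\hat u(W_T)\le E\hat u(W_t)+\frac54\Lambda(t,T]+\theta\sqrt{T-t}$. Apply Lemma \ref{gamble} on $[t,T]$ with $\theta_0=0$, taking $g(y)=\id_{\Phi(y)>1-W_t}$ if $W_t<1$ and $g=W_t$ otherwise. This shows that $E\hat u(W_t)\le V(T,1/2)$. Letting $t\uparrow T$, we conclude that $E\hat u(W_T)\le V(T,1/2)$ for \emph{every} wealth process starting from $1/2$. In particular $v(t)\le V(T,1/2)$.

Suppose now that $W_T$ is optimal. Then $E\hat u(W_T)=Eu(W_T)=V(T,1/2)$. So $W_T\notin(0,1)$ a.s., and hence $Y_T\notin(0,1)$ a.s. By \eqref{tv},
\[
\gamma(T)\le E[\tfrac54\id_{Y_T\ge1}]\le\tfrac54E^0Y_T+\tfrac12\theta\sqrt T\le\tfrac58+\tfrac12\theta\sqrt T .
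\]
On the other hand, \eqref{compare} gives $\gamma(t_k)-\gamma(t_{k+1})\le\theta\sqrt{T-t_k}/\Lambda(t_{k+1},T]$. Since $\gamma$ is continuous, summation yields $\gamma(T)>\frac34-\frac1{12}=\frac58+\frac1{24}$. The term $k=0$ of \eqref{sum} shows that $\frac12\theta\sqrt T<\frac1{24}$, so the two bounds on $\gamma(T)$ contradict each other.
\end{proof}

\begin{ex}\label{ex2}
In \eqref{jump} let $\theta=0$ and let $\Lambda$ be exponential. By Lemma \ref{wait}, the problem with $a=1/2$ is well-posed and non-attainable at every horizon.
\end{ex}

A positive risk premium will remove almost all of these horizons. The next example shows how many can remain.

\begin{ex}\label{ex3}
In \eqref{jump} let $\theta=1/200$. Construct a Cantor set $K\subset[0,1]$ whose $k$th generation consists of $2^k$ intervals of length $\ell_k=4^{-k}(k+1)^{-8}$. Each interval has one interval of the next generation at either end. Let $\Lambda$ give mass $2^{-k}$ to every interval of generation $k$. An interval of length $r\in[\ell_{k+1},\ell_k)$ has mass at most $2^{1-k}$, which is $O(r^s)$ for each $s<1/2$. By the mass distribution principle, every set of positive $\Lambda$-measure has Hausdorff dimension at least $1/2$.

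For $T\in K$, let $t_k$ be the left endpoint of the interval of generation $k$ that contains $T$. If $T$ is drawn from $\Lambda$, then $\Lambda(t_k,T]$ is uniform on $[0,2^{-k}]$. Since $\sum_{k\ge1}(k+1)^{-2}<1$, the set
\[
K_0=\big\{T\in K\setminus\{1\}:\ \Lambda(t_k,T]\ge2^{-k}(k+1)^{-2}\mbox{ for all }k\ge1\big\}
\]
has positive $\Lambda$-measure. For $T\in K_0$ the sum in \eqref{sum} is at most
\[
\theta\sum_{k\ge0}\sqrt{\ell_k}\;2^{k+1}(k+2)^2\le8\theta\sum_{k\ge0}(k+1)^{-2}<14\theta<\frac1{12}.
\]
Thus, although $\theta$ is a positive constant, the problem with $a=1/2$ is well-posed and non-attainable on a set of horizons of dimension at least $1/2$.
\end{ex}

\section{Implication of Concentration}

The value that can escape to infinite payoffs is measured by
\[
\tau(T,a)=\lim_{n\to\infty}\ \sup_{X\in\C_T(a)}\int_n^\infty w\big(P(X>x)\big)\,du(x)\in[0,\infty].
\]
This is non-decreasing in $T$ and vanishes at $T=0$. Define the \emph{critical horizon}
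\begin{equation}\label{Tstar}
T^*=\sup\{T\ge0:\ \tau(T,a)=0\mbox{ for all }a>0\}.
\end{equation}
The part of $J$ that comes from $[0,n]$ is at most $u(n)$. Hence \eqref{P} is well-posed for all $T<T^*$ and $a>0$. In this section we give conditions under which it is ill-posed for all $T>T^*$.

The treatment of small probabilities of gains is described by
\[
\rho(\delta)=\liminf_{p\downarrow0}\frac{w(\delta p)}{w(p)},\qquad 0<\delta<1 .
\]
We consider two alternative conditions.
\begin{itemize}
\item[(I)] $\rho(\delta)/\delta\to\infty$ as $\delta\downarrow0$.
\item[(II)] $\liminf_{\delta\downarrow0}\rho(\delta)/\delta>0$, and on each bounded time interval $\theta$ is bounded below by a positive constant.
\end{itemize}
Condition (I) holds for the inverse-S weighting functions of Tversky and Kahneman (1992), where $\rho(\delta)=\delta^\gamma$ with $\gamma<1$, and of Prelec (1998), where $\rho=1$. The first half of (II) holds in the undistorted case, and more generally whenever $w$ is concave near zero.

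\begin{theo}\label{explode}
Assume {\rm(I)} or {\rm(II)}. If $\tau(T,a)>0$ for some $a>0$, then $V(T',a')=\infty$ for all $T'>T$ and $a'>0$. In particular, \eqref{P} is ill-posed for every horizon greater than $T^*$ and every initial wealth.
\end{theo}

\begin{proof}
We use \eqref{lottery} with $h=T'-T$. Take $\theta_0=0$ under (I), and $\theta_0>0$ under (II). In the latter case $q(\delta)/\delta\to0$ as $\delta\downarrow0$. So in both cases
\begin{equation}\label{ratio}
\rho(\delta)/q(\delta)\to\infty\qquad\mbox{as }\delta\downarrow0 .
\end{equation}

Fix $0<\eta<\tau(T,a)$. For small $\delta$, let $N=\lfloor a'/(aq(\delta))\rfloor$, and choose $p_0>0$ such that $w(\delta p)\ge\frac12\rho(\delta)w(p)$ for $p\le p_0$. Since $\C_T(a)$ is bounded in probability, there is $n_1>b$ with $P(X>n_1)\le p_0$ for all $X\in\C_T(a)$. By the definition of $\tau$ we can choose successively $X_1,\dots,X_N\in\C_T(a)$ and $n_1<n_2<\dots<n_{N+1}$ such that
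\begin{equation}\label{blocks}
\int_{n_k}^{n_{k+1}}w\big(P(X_k>x)\big)\,du(x)>\eta,\qquad k=1,\dots,N .
\end{equation}
The sum $X=X_1+\dots+X_N$ belongs to $\C_T(Na)$. Thus $q(\delta)X\in\C_T(a')$, and $X\id_{L_\delta}\in\C_{T'}(a')$ by \eqref{lottery}. As $L_\delta$ is independent of $\F_T$,
\[
V(T',a')\ge\sum_{k=1}^N\int_{n_k}^{n_{k+1}}w\big(\delta P(X_k>x)\big)\,du(x)\ge\tfrac12N\rho(\delta)\eta .
\]
By \eqref{ratio} the right side tends to infinity as $\delta\downarrow0$.
\end{proof}

Neither condition covers expected utility in models, such as that of Kim and Omberg (1996), where $\theta$ can be arbitrarily small. Example \ref{ex1} warns that some restriction is needed there. It turns out that excluding countably many multiples of the drift is enough.

\begin{theo}\label{scale}
Consider the undistorted case with $u(x)/x\to0$ as $x\to\infty$. Let $S^c=S_0+M+cA$, where $M$ is a local martingale and $A$ is continuous, adapted and of finite variation. Let $\Gamma$ be the set of $c>0$ for which $S^c$ satisfies {\rm(A1)} and {\rm(A2)}. Then for all but countably many $c\in\Gamma$, Problem \eqref{P} in the market $S^c$ is ill-posed for every horizon greater than its critical horizon $T^*_c$ and every initial wealth.
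\end{theo}

\begin{proof}
Write $V^c$ and $\tau^c$ for the quantities of the market $S^c$, and put
\[
\bar T_c=\sup\{T\ge0:\ V^c(T,a)<\infty\mbox{ for some }a>0\}\ge T^*_c .
\]
We claim that $\bar T_{c'}\le T^*_c$ whenever $c<c'$ in $\Gamma$. The intervals $(T^*_c,\bar T_c)$ are then pairwise disjoint, so all but countably many are empty. This proves the theorem.

To establish the claim, let $T<\bar T_{c'}$, and choose $T'>T$ and $a'>0$ with $V^{c'}(T',a')<\infty$. For $y>a'$, \eqref{lottery} with $\theta_0=0$ and $\delta=a'/y$ gives $V^{c'}(T,y)\le(y/a')V^{c'}(T',a')$. Hence there is a constant $C$ with $V^{c'}(T,y)\le C(1+y)$ for all $y>0$.

Let $\pi$ be bounded and predictable with $\pi\cdot\Delta M>-1$. Put $Z=\mathcal E(\int\pi\,dM)_T$ and $U=\int_0^T\pi\,dA$, where $\mathcal E$ is the stochastic exponential. Then $EZ\le1$. Starting from $y$ and holding $\pi$ shares per unit of wealth produces $X=yZe^{cU}$ in the market $S^c$, and $X'=yZe^{c'U}$ in the market $S^{c'}$. Distinguishing between $U\le k$ and $U>k$, we obtain for every $k>0$
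\[
X\le\max\big(ye^{ck}Z,\ e^{-(c'-c)k}X'\big).
\]
For each $\varepsilon>0$ there is $C_\varepsilon$ with $u(x)\le C_\varepsilon+\varepsilon x$. Therefore
\begin{equation}\label{sublin}
Eu(X)\le C_\varepsilon+\varepsilon ye^{ck}+C\big(1+ye^{-(c'-c)k}\big).
\end{equation}

Now let $W=y-1+\int H\,dS^c$ be an arbitrary wealth process, with $y>1$. Then $W+1=y\,\mathcal E(\int\pi\,dS^c)$ for $\pi=H/(W_-+1)$. Replace $\pi$ by $\pi\id_{|\pi|\le n}$. The resulting terminal values tend to $W_T+1$ in probability, by the explicit formula for $\mathcal E$ and dominated convergence. By Fatou's lemma, the right side of \eqref{sublin} also bounds $V^c(T,y-1)$. Divide by $y$, and let $y\to\infty$, $\varepsilon\downarrow0$ and $k\to\infty$ in this order. We get $V^c(T,y)/y\to0$.

If $\tau^c(T,a)>\eta>0$, the payoffs in \eqref{blocks} would give $V^c(T,Na)\ge N\eta$ for every $N$. So $\tau^c(T,a)=0$ for all $a$, and $T\le T^*_c$.
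\end{proof}

\section{Implication of Oscillation}

Below $T^*$ the only remaining obstacle is oscillation. To describe it, let $\kappa(\omega,dx)$ be an $\F_T$-measurable probability kernel on $[0,\infty)$. Write $m_\kappa=\int x\,\kappa(dx)$ for its mean, which is a random variable, and $\bar\kappa=E\kappa$ for its average, which is a law. Since $J$ depends only on laws, $J(\bar\kappa)$ is well defined. We call $\kappa$ a \emph{relaxed solution} at $(T,a)$ if
\[
m_\kappa\in\C_T(a)\qquad\mbox{and}\qquad J(\bar\kappa)\ge V(T,a).
\]
We call it \emph{pure} if it is a.s.\ a point mass. In that case $m_\kappa$ is optimal for \eqref{P}.

\begin{lemma}\label{relax}
Let $T<T^*$ and $a>0$. Every maximizing sequence has a subsequence $(X_j)$ for which there is a relaxed solution $\kappa$ such that
\begin{equation}\label{stable}
f(X_j)\to\int f\,d\kappa\quad\mbox{weakly in }L^1(\F_T)\mbox{ for every bounded continuous }f .
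\end{equation}
If $\kappa$ is pure, then $X_j\to m_\kappa$ in probability.
\end{lemma}

\begin{proof}
The sequence is bounded in probability. The existence of a subsequence and a probability kernel satisfying \eqref{stable} is then the compactness theorem for stable convergence (Jacod and M\'emin (1981)).

The set $\C_T(a)\cap L^1$ is convex and closed in norm, hence weakly closed. It contains every $X_j\wedge k$, so it contains $\int(x\wedge k)\,\kappa(dx)$. Let $k\to\infty$. Since $\C_T(a)$ is bounded and closed in probability, $m_\kappa$ is finite and belongs to $\C_T(a)$.

By \eqref{stable}, $P(X_j>x)\to\bar\kappa(x,\infty)$ for all but countably many $x$, and the measure $du$ has no atoms. So the part of $J(X_j)$ that comes from $[0,n]$ converges to the corresponding part of $J(\bar\kappa)$. Letting $n\to\infty$ gives $V(T,a)\le J(\bar\kappa)+\tau(T,a)=J(\bar\kappa)$.

Finally, suppose that $\kappa$ is pure, and take $f(x)=x/(1+x)$. Applying \eqref{stable} to $f$ and $f^2$ gives $E(f(X_j)-f(m_\kappa))^2\to0$.
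\end{proof}

Call a horizon $T$ \emph{regular} if
\[
\liminf_{h\downarrow0}\Theta_h>0\quad\mbox{a.s.},\qquad\mbox{where }\ \Theta_h=\int_{1/3}^{2/3}\theta_{T+hs}\,ds .
\]
If $\theta>0$ $dt\otimes dP$-a.e., then almost every $T$ is regular. Indeed, the theorems of Lebesgue and Fubini show that for almost every $T$ we have $\Theta_h\to\theta_T/3>0$ a.s. If almost every path of $\theta$ is bounded away from zero on bounded intervals, then every $T$ is regular.

\begin{theo}\label{root}
Let $T<T^*$ be regular and let $a>0$. If some relaxed solution at $(T,a)$ is not pure, then
\begin{equation}\label{fast}
\liminf_{h\downarrow0}\frac{V(T+h,a)-V(T,a)}{\sqrt h}>0 .
\end{equation}
\end{theo}

\begin{proof}
Let $\kappa$ be such a solution. There are numbers $0<x_1<x_2$ for which the event
\[
F=\{\kappa[0,x_1]>0,\ \kappa(x_2,\infty)>0\}\in\F_T
\]
has positive probability. We first realize $\kappa$ during $[T,T+h]$, collecting a premium on the way. We then bet that premium during $[T+h,T+2h]$.

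Apply Lemma \ref{gamble} with $\theta_0=0$ and $g(y)=\inf\{x\ge0:\kappa[0,x]\ge\Phi(y)\}$. Then $G(0,0)=m_\kappa$, and $Z=g(\beta_1)$ has conditional law $\kappa$ given $\F_T$. Thus $J(Z)=J(\bar\kappa)\ge V(T,a)$, while
\[
Z+D\in\C_{T+h}(a),\qquad D\ge\sqrt h\,\zeta\,\Theta_h,\qquad\zeta:=\min_{1/3\le s\le2/3}G_x(s,\beta_s).
\]
The function $G$ does not depend on $h$, and $\beta$ is a standard Brownian motion independent of $\F_T$. Hence the law of $(Z,\zeta)$ does not depend on $h$. On $F$ the function $g$ is not constant, so $\zeta>0$ there, and
\[
P(Z\le x_1,\ \zeta>0)\ge E\big[\id_F\,\kappa[0,x_1]\big]>0 .
\]
Choose $\eta>0$, independent of $h$, such that $P(Z\le x_1,\ \zeta\ge\eta)\ge2\eta$. By regularity there is $\eta'>0$ with $P(\Theta_h<\eta')\le\eta$ for all small $h$. For such $h$, put
\[
\varepsilon=\eta\eta'\sqrt h,\qquad F_h=\{Z\le x_1,\ D\ge\varepsilon\}\in\F_{T+h}.
\]
Then $P(F_h)\ge\eta$ and $Z+\varepsilon\id_{F_h}\in\C_{T+h}(a)$.

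Next apply \eqref{lottery} on $[T+h,T+2h]$ with $\theta_0=0$ and $\delta=\varepsilon/x_2$. It gives
\[
X:=Z+x_2\id_{F_h\cap L_\delta}\in\C_{T+2h}(a),
\]
where $L_\delta$ is independent of $\F_{T+h}$. We have $X\ge Z$, and
\[
P(X>x)\ge P(Z>x)+\eta\delta\qquad\mbox{for }x_1\le x<x_2 .
\]
For these $x$, the number $P(Z>x)$ lies between $p_2=\bar\kappa(x_2,\infty)>0$ and $p_1=\bar\kappa(x_1,\infty)<1$. Let $c>0$ be a common lower bound for $\tilde w'$ and $w'$ on $[p_2,(1+p_1)/2]$. For all small $h$,
\[
V(T+2h,a)\ge J(X)\ge J(Z)+c\,\eta\delta\,\big(u(x_2)-u(x_1)\big)
\ge V(T,a)+\frac{c\,\eta^2\eta'\,(u(x_2)-u(x_1))}{x_2}\,\sqrt h .
\]
This is \eqref{fast}.
\end{proof}

It remains to see how rarely \eqref{fast} can hold.

\begin{lemma}\label{mono}
Let $f$ be finite and non-decreasing on $(0,T^*)$. The set of $T\in(0,T^*)$ with $\liminf_{h\downarrow0}(f(T+h)-f(T))/\sqrt h>0$ is $\mathcal H^{1/2}$-null.
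\end{lemma}

\begin{proof}
The set is a countable union of sets of the form
\[
\{T\in[r,r+l]:\ f(T+h)-f(T)\ge c\sqrt h\ \mbox{ for all }0<h\le l\},
\]
where $r,l,c$ are positive rationals with $r+2l<T^*$. Let $K$ be the closure of one of them, and let $\mu=df$. Passing to the limit gives
\begin{equation}\label{mass}
\mu[T,T+h]\ge c\sqrt h\qquad\mbox{for }T\in K,\ 0<h\le l .
\end{equation}
Since $\mu[r,r+2l]<\infty$, a $2h$-separated subset of $K$ has $O(h^{-1/2})$ points. So $K$ has Lebesgue measure zero.

Let $(T_i,T_i+h_i)$, $i\ge1$, be the gaps of $K$, that is, the bounded components of its complement. A point lies in the closures of at most two gaps, so \eqref{mass} gives $\sum_i\sqrt{h_i}<\infty$. Remove the first $n$ gaps from the convex hull of $K$. This leaves finitely many intervals $I_j$ that cover $K$. As $K$ is Lebesgue-null, the length of $I_j$ is the total length of the gaps inside it. By subadditivity of the square root,
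\[
\sum_j\sqrt{|I_j|}\le\sum_{i>n}\sqrt{h_i}\to0\qquad\mbox{as }n\to\infty .
\]
Hence $\mathcal H^{1/2}(K)=0$.
\end{proof}

\section{Optimal Solution}

We first treat the horizons below $T^*$, as defined in \eqref{Tstar}. Conditions (I) and (II) play no role here.

\begin{theo}\label{exist}
Suppose that $\theta>0$ $dt\otimes dP$-a.e., and let $a>0$. There is a Lebesgue-null set $\mathcal N(a)$ such that the following hold for every $T\in(0,T^*)\setminus\mathcal N(a)$.
\begin{itemize}
\item[\rm(i)] Problem \eqref{P} is attainable. Every maximizing sequence has a subsequence that converges in probability to an optimal solution.
\item[\rm(ii)] Two optimal solutions with the same law are equal a.s. In the undistorted case the optimal solution is unique.
\end{itemize}
If almost every path of $\theta$ is bounded away from zero on bounded intervals, then $\mathcal N(a)$ can be taken to be $\mathcal H^{1/2}$-null.
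\end{theo}

\begin{proof}
Let $\mathcal N(a)$ consist of those $T\in(0,T^*)$ that are not regular or that satisfy \eqref{fast}. The claims on its size follow from the remarks before Theorem \ref{root} and from Lemma \ref{mono} applied to $V(\cdot,a)$.

For $T\notin\mathcal N(a)$, Theorem \ref{root} shows that every relaxed solution is pure. Thus (i) follows from Lemma \ref{relax}. For (ii), let $X$ and $X'$ be optimal, and let $\kappa$ put mass $1/2$ at each of $X$ and $X'$. Then $m_\kappa=(X+X')/2\in\C_T(a)$. If $X$ and $X'$ have the same law, or if there is no distortion, then $J(\bar\kappa)=V(T,a)$. So $\kappa$ is a relaxed solution. It must be pure, which means that $X=X'$ a.s.
\end{proof}

The critical horizon can be bounded below in terms of the primitives of the model.

\begin{coro}\label{moments}
Suppose that $\theta>0$ $dt\otimes dP$-a.e., and that $u(x)\le C(1+x^\alpha)$ and $w(p)\le Cp^\gamma$ with $0<\alpha<\gamma$. Suppose that the density $\xi$ of some probability in {\rm(A1)} for the horizon $T_0$ satisfies $E\xi^{-r}<\infty$ for some $r>\alpha/(\gamma-\alpha)$. Then $T^*\ge T_0$, and for each $a>0$ Problem \eqref{P} is attainable at almost every $T\le T_0$.
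\end{coro}

\begin{proof}
Put $s=r/(r+1)$, so that $\gamma s>\alpha$. For $X\in\C_{T_0}(a)$ we have $E[\xi X]\le a$, and hence
\[
P(X>x)\le P(\xi X>x^s)+P(\xi<x^{s-1})\le(a+E\xi^{-r})\,x^{-s}.
\]
Since $\int_1^\infty x^{-\gamma s}\,du(x)<\infty$, it follows that $\tau(T_0,a)=0$ for all $a$. Now apply Theorem \ref{exist}.
\end{proof}

For concave expected utility oscillation is harmless.

\begin{prop}\label{concave}
In the undistorted case with $u$ concave, \eqref{P} is attainable for all $T\in(0,T^*)$ and $a>0$. If $u$ is as in Theorem \ref{KS}, then the conclusion of that theorem holds for all $T\in(0,T^*)$.
\end{prop}

\begin{proof}
Lemma \ref{relax} provides a relaxed solution $\kappa$. Jensen's inequality gives $Eu(m_\kappa)\ge J(\bar\kappa)\ge V(T,a)$, so $m_\kappa$ is optimal.

For the second claim let $a\ge1$ and $n>0$. By concavity, $u(ax)\le u(an)+a(u(x)-u(n))^+$. Therefore
\[
\frac{V(T,a)}a\le\frac{u(an)}a+\sup_{X\in\C_T(1)}\int_n^\infty P(X>x)\,du(x).
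\]
Let $a\to\infty$ and then $n\to\infty$. Since $u'(\infty)=0$ and $\tau(T,1)=0$, we obtain $V(T,a)/a\to0$. So Theorem \ref{KS} applies.
\end{proof}

Putting the pieces together gives the main result.

\begin{theo}\label{grand}
Assume {\rm(A1)}, {\rm(A2)} with $\theta>0$ $dt\otimes dP$-a.e., and either {\rm(I)} or {\rm(II)}. Then there is $T^*\in[0,\infty]$ such that the following hold for every $a>0$.
\begin{itemize}
\item[\rm(i)] Problem \eqref{P} is well-posed for $T<T^*$ and ill-posed for $T>T^*$.
\item[\rm(ii)] The set of horizons at which \eqref{P} is well-posed but not attainable has Lebesgue measure zero. In the undistorted case the optimal solution is unique at almost every horizon at which \eqref{P} is well-posed.
\item[\rm(iii)] If almost every path of $\theta$ is bounded away from zero on bounded intervals, as it is under {\rm(II)}, then the set in {\rm(ii)} is $\mathcal H^{1/2}$-null.
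\item[\rm(iv)] In the undistorted case with $u$ concave, the set in {\rm(ii)} is contained in $\{T^*\}$. If $u$ is as in Theorem \ref{KS}, then at every $T\in(0,T^*)$ the unique optimal solution has the Lagrange form given there.
\end{itemize}
There is a model satisfying {\rm(II)} in which, for $a=1/2$, the set in {\rm(ii)} has Hausdorff dimension exactly $1/2$.

In the setting of Theorem \ref{scale}, conclusions {\rm(i)--(iv)} hold without {\rm(I)} or {\rm(II)} for all but countably many of those $c\in\Gamma$ for which $\theta>0$ a.e.
\end{theo}

\begin{proof}
Take $T^*$ from \eqref{Tstar}. Statement (i) follows from the observation after \eqref{Tstar} and from Theorem \ref{explode}. In the setting of the last paragraph, Theorem \ref{scale} takes the place of Theorem \ref{explode}. By (i), only horizons $T\le T^*$ can be well-posed. So the set in (ii) is contained in $\mathcal N(a)\cup\{T^*\}$, and Theorem \ref{exist} gives (ii) and (iii). Proposition \ref{concave} gives (iv). Example \ref{ex3} satisfies (II), and its exceptional set has dimension at least $1/2$. By (iii) the dimension is exactly $1/2$.
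\end{proof}

\begin{remark}
The horizon $T^*$ can really be exceptional in (iv). Take the utility of Example \ref{ex1} in the Black--Scholes market with $\theta\equiv1$. Example 3.1 of Jin, Xu and Zhou (2008) says that at $T=1$ the problem is well-posed, and non-attainable for large $a$. By Theorem \ref{grand} this forces $T^*=1$. The same investor therefore has an optimal portfolio at every shorter horizon, and an ill-posed problem at every longer one.
\end{remark}

\begin{remark}
Example \ref{ex2} shows that $\theta>0$ cannot be omitted from Theorem \ref{exist}. Example \ref{ex1} shows that the lower bound in (II) cannot be weakened to $\theta>0$. It also shows that the countable set of multiples $c$ excluded in Theorem \ref{grand} may be non-empty.
\end{remark}

\section{Concluding Remarks}

Under the hypotheses of Theorem \ref{grand}, checking that a model is well-posed also settles the existence of an optimal portfolio, outside a null set of horizons. For concave expected utility with a risk premium bounded away from zero, conditions such as asymptotic elasticity below one matter for existence at one horizon at most. For the behavioral criteria covered here, neither market completeness nor external randomization is needed at almost every horizon. Example \ref{ex3} shows that the qualification ``almost'' cannot be removed.

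The exceptional set may depend on the preferences and on the initial wealth, and we do not identify it explicitly. The proof does give a test for a prescribed regular horizon $T<T^*$: the problem is attainable if $V(T+h,a)-V(T,a)=o(\sqrt h)$ along some sequence $h\downarrow0$. The argument uses nonnegative wealth, a fixed reference point, and the freedom to take large positions over short periods. Unbounded losses, moving benchmarks and portfolio constraints are not covered.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item \textsc{R.F. Bass} (1983), Skorokhod imbedding via stochastic integrals, \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, pp. 221--224.

\item \textsc{M. Bichuch and S. Sturm} (2014), Portfolio optimization under convex incentive schemes, \emph{Finance Stoch.} 18, pp. 873--915.

\item \textsc{H.N. Chau and M. R\'asonyi} (2017), Skorohod's representation theorem and optimal strategies for markets with frictions, \emph{SIAM J. Control Optim.} 55, pp. 3592--3608.

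\item \textsc{X.D. He and X.Y. Zhou} (2011), Portfolio choice via quantiles, \emph{Math. Finance} 21, pp. 203--231.

\item \textsc{J. Jacod and J. M\'emin} (1981), Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, pp. 529--546.

\item \textsc{H. Jin, Z.Q. Xu and X.Y. Zhou} (2008), A convex stochastic optimization problem arising from portfolio selection, \emph{Math. Finance} 18, pp. 171--183.

\item \textsc{H. Jin and X.Y. Zhou} (2008), Behavioral portfolio selection in continuous time, \emph{Math. Finance} 18, pp. 385--426.

\item \textsc{T.S. Kim and E. Omberg} (1996), Dynamic nonmyopic portfolio behavior, \emph{Rev. Financ. Stud.} 9, pp. 141--161.

\item \textsc{D. Kramkov and W. Schachermayer} (1999), The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 9, pp. 904--950.

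\item \textsc{D. Kramkov and W. Schachermayer} (2003), Necessary and sufficient conditions in the problem of optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 13, pp. 1504--1516.

\item \textsc{D.M. Kreps and W. Schachermayer} (2020), Convergence of optimal expected utility for a sequence of discrete-time markets, \emph{Math. Finance} 30, pp. 1205--1228.

\item \textsc{K. Larsen and H. Yu} (2012), Horizon dependence of utility optimizers in incomplete models, \emph{Finance Stoch.} 16, pp. 779--801.

\item \textsc{D. Prelec} (1998), The probability weighting function, \emph{Econometrica} 66, pp. 497--527.

\item \textsc{M. R\'asonyi and A.M. Rodrigues} (2013), Optimal portfolio choice for a behavioural investor in continuous-time markets, \emph{Ann. Finance} 9, pp. 291--318.

\item \textsc{M. R\'asonyi and J.G. Rodr\'iguez-Villarreal} (2016), Optimal investment under behavioral criteria in incomplete diffusion market models, \emph{Theory Probab. Appl.} 60, pp. 631--646.

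\item \textsc{C. Reichlin} (2013), Utility maximization with a given pricing measure when the utility is not necessarily concave, \emph{Math. Financ. Econ.} 7, pp. 531--556.

\item \textsc{V. Scheffer} (1976), Turbulence and Hausdorff dimension, \emph{Turbulence and Navier--Stokes Equations}, Lecture Notes in Math. 565, pp. 174--183.

\item \textsc{M. Struwe} (1988), The existence of surfaces of constant mean curvature with free boundaries, \emph{Acta Math.} 160, pp. 19--64.

\item \textsc{A. Tversky and D. Kahneman} (1992), Advances in prospect theory: cumulative representation of uncertainty, \emph{J. Risk Uncertain.} 5, pp. 297--323.

\end{list}
\end{document}
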